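\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,bottom=3cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Ex}[Thm]{Example}
\newtheorem{ReK}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\F}{\mathbb F}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fj}{\mathfrak j}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fl}{\mathfrak l}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Ext}{Ext}

\begin{document}

\title{Horn type theorem for multidual quaternion matrices\\ and analytic matrix families}
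\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trace and perturbation inequalities for dual quaternion matrices give necessary conditions on the spectra of $A$, $B$ and $A+B$. In this paper, we find necessary and sufficient conditions, to every order. We determine which eigenvalues occur for Hermitian matrices with zero sum over $\HH[t]/(t^k)$, where $k=1$ is Horn's problem and $k=2$ is the dual quaternion case. The criterion is a finite recursion on two quivers which exchange roles at each order. It is the same for real, complex and quaternion matrices, and in the last two cases it also solves the singular value problem. An explicit number of its steps decides which analytic curves are, near $t=0$, the eigenvalues of analytic Hermitian families $A(t)$, $B(t)$ and $A(t)+B(t)$. Horn's conditions at all small real $t$ suffice when the curves of each matrix do not cross. In general, the set of values of the curves does not determine the answer: we give $4\times4$ data which are not realizable, but become so after the substitution $t\mapsto t^3$.
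\end{abstract}

\section{Introduction}\label{Introd}

Dual quaternions describe rigid motions, and matrices over them occur in multi-agent formation control \cite{QWL}. Their spectral theory is recent. Qi, Ling and Yan \cite{QLY} ordered the dual numbers, and Qi and Luo \cite{QL} obtained the unitary diagonalization of dual quaternion Hermitian matrices and the singular value decomposition. A minimax principle and low-rank approximations followed \cite{LQY,LHQ}. Then Ling, He, Qi and Feng \cite{LHQF} proved inequalities of von Neumann and Hoffman-Wielandt type. These are constraints on the spectra of $A$, $B$ and $A\pm B$, and they raise the question of what all the constraints are.

For ordinary Hermitian matrices this is Horn's problem \cite{Ho}. By the work of Klyachko \cite{Kl} and of Knutson and Tao \cite{KT}, the answer consists of the trace identity and a recursive list of linear inequalities, and it is the same over $\R$, $\C$ and the quaternions $\HH$ \cite[Theorems 1, 3 and 4]{Fu}. A dual matrix records the value and the first derivative of a matrix family. A matrix over $\HH[t]/(t^k)$, which we call multidual, records $k$ Taylor coefficients. So the full question is a converse to Rellich's theorem \cite{Re} that analytic Hermitian families have analytic eigenvalues:
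\begin{quote}
Which Taylor expansions occur as the eigenvalues of $A(t)$, $B(t)$ and $A(t)+B(t)$?
\end{quote}
Over a real closed field, such as the real Puiseux series, Horn's answer remains valid by Tarski's principle. Power series are different, because the required matrices may involve roots of $t$. This loss of regularity has been studied for the Schur-Horn map by Chen and Li \cite{CL} and by Tam \cite{Tam}. For a fixed spectrum, Tam lifts continuous semialgebraic paths of diagonals continuously, lifts smooth paths of regular values smoothly, and shows that differentiable lifting from a given matrix can fail. We know of no earlier criterion that applies to all orders at singular values of the data.

In this paper, we answer the question for every matrix size, every number of summands and every order $k$ (Theorem \ref{Main}). The answer is a test with one step for each Taylor coefficient, and it does not depend on the choice of $\R$, $\C$ or $\HH$. For germs of analytic families, an explicit number of steps suffices (Theorem \ref{Analytic}). The same test characterizes the singular values of sums of rectangular matrices over $\C$ or $\HH$ (Theorem \ref{Singular}). When eigenvalue curves do not cross, Horn's conditions at each small real $t$ imply analytic realizability (Theorem \ref{NoCross}). When they cross, those conditions are insufficient already for $3\times3$ dual quaternion matrices, and no other pointwise conditions can characterize analytic realizability (Examples \ref{Ex1} and \ref{Ex2}). The method also decides which jets in a Cartan subalgebra lift through a proper moment map of a connected manifold (Corollary \ref{General}).

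Several ideas are borrowed. The quiver form of Horn's problem and the stable decomposition come from \cite{CBG,DW}, local quivers from \cite{AL}, and the treatment of real forms from \cite{OS}. Lifting a curve by repeatedly passing to a slice and dividing by $t$ is the method of \cite{AKLM} for orbit spaces. In our problem a solution must be chosen at each order, and the choice affects all later equations. The main new point is that a generic choice is always optimal (Theorem \ref{Generic}), so that no search over these choices is needed.

The paper is organized as follows. Section \ref{Prelim} collects preliminaries. In Section \ref{Deriv}, we introduce spectral systems and their derivatives. Section \ref{HornSec} contains the test and the Horn type theorems. In Section \ref{CrossSec}, we compare the test with Horn's inequalities. Section \ref{Conclusion} gives some final remarks.

\section{Preliminaries}\label{Prelim}

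\subsection{Multidual quaternion matrices}

Let $\F$ be $\R$, $\C$ or $\HH$, and let $t$ be a central indeterminate with $\bar t=t$. Put $\F_k=\F[t]/(t^k)$, and write $\F[[t]]$ and $\F\{t\}$ for the formal and the convergent power series. Thus $\HH_2$ is the ring of dual quaternions, with $t=\epsilon$. A matrix $A$ over one of these rings has \emph{eigenvalues} $\lambda_1,\ldots,\lambda_n$ if $A=U\diag(\lambda_1,\ldots,\lambda_n)U^*$, where the $\lambda_i$ have real coefficients and $U$ is unitary over the same ring. It has \emph{singular values} $\sigma_1,\sigma_2,\ldots$ if $A=U\Sigma V^*$, with $U,V$ unitary and $\Sigma$ the rectangular diagonal matrix of the real series $\sigma_i$. Over $\HH_2$ these are the notions of \cite{QL}. We impose no conventions on order, or on the signs of the $\sigma_i$, since $U$ and $V$ absorb them.

\begin{Def}
Let $\lambda=(\lambda^{(1)},\ldots,\lambda^{(s)})$, where each $\lambda^{(r)}$ is a list of $n$ members of $\R[[t]]$. We call $\lambda$ \emph{realizable} over $\F_k$ if there are Hermitian $A_1,\ldots,A_s\in\F_k^{n\times n}$ such that $A_1+\cdots+A_s=0$ and $A_r$ has eigenvalues $\lambda^{(r)}$ modulo $t^k$. For convergent $\lambda$, realizability over $\F\{t\}$ is defined in the same way.
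\end{Def}

The problem for the spectra $\alpha,\beta,\gamma$ of $A,B,A+B$ is the case $\lambda=(\alpha,\beta,-\gamma)$. A \emph{curve} will mean a smooth germ at $t=0$, and congruences modulo $t^k$ refer to Taylor series. If a polynomial matrix $U$ is unitary modulo $t^k$, then it is congruent to the unitary curve $U(U^*U)^{-1/2}$. Hence we may work with curves throughout.

\subsection{Moment maps}

Groups are compact connected Lie groups, except that the full stabilizer $G_p$ of a point may be disconnected. For a group $G$, put $\fg=\mathrm i\,{\rm Lie}(G)$, so that $\fg$ consists of the Hermitian matrices when $G={\rm U}(n)$. We identify $\fg$ with its dual by an invariant inner product. We write $g\cdot\xi$ for the adjoint action, and $\xi|_\fh$ for the restriction of the linear form $\xi$ to a subspace $\fh$. The centralizer $G_\alpha$ of $\alpha\in\fg$ is connected. By the slice theorem,
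\begin{equation}\label{cross}
G\times_{G_\alpha}\fg_\alpha\longrightarrow\fg,\qquad [g,\xi]\longmapsto g\cdot\xi,
\end{equation}
is a diffeomorphism from a neighborhood of $G\times_{G_\alpha}\{\alpha\}$ onto a neighborhood of $G\cdot\alpha$.

A \emph{module} is a finite-dimensional unitary representation $X$. Its moment map is given by $(\mu_X(x),\xi)=\langle\xi x,x\rangle$. Every symplectic representation comes from a module, unique up to isomorphism. Sums and differences of modules are taken in the representation ring.

Let $M$ be a Hamiltonian $G$-manifold with moment map $\Phi:M\to\fg$, and let $\Phi(p)=\alpha$. Denote by $H=H_p$ the identity component of $G_p$, and by
$$N=N_p=\ker d\Phi_p\,/\,T_p(G_\alpha p)$$
the symplectic slice, regarded as a module. The pair $(H,N)$, up to conjugation in $G_\alpha$ and isomorphism, is the \emph{type} of $p$. For example, let $v$ be a \emph{zero} of a $K$-module $X$, that is, $\mu_X(v)=0$. Its type is $(K_v,X_v)$, where in this notation $K_v$ is the identity component of the stabilizer, and
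\begin{equation}\label{linslice}
X_v=(\fk_\C v)^\perp=X-\fk_\C+(\fk_v)_\C .
\end{equation}

A \emph{conjugation} consists of an involutive automorphism of $G$, extended antilinearly from ${\rm Lie}(G)$ to $\fg$, and an antisymplectic involution of $M$, which together respect the action and $\Phi$. On a module we require an antiunitary involution. Fixed elements are called \emph{real}, and inner products are chosen invariant under the conjugation.

We recall the normal form of Marle and of Guillemin and Sternberg, with its real version.

\begin{Thm}[{\cite{GS,Ma}, \cite[Section 7]{OS}}]\label{MGS}
Let $\fm$ be the orthogonal complement of $\fh$ in $\fg_\alpha$. There is a smooth $G_p$-equivariant map $\Psi$ from a neighborhood of $0$ in $\fm\times N$ to $M$, with $\Psi(0,0)=p$ and
$$\Phi(\Psi(\eta,n))=\alpha+\eta+\mu_N(n),$$
such that $[g,\eta,n]\mapsto g\Psi(\eta,n)$ is a diffeomorphism from a neighborhood of the zero section of $G\times_{G_p}(\fm\times N)$ onto a neighborhood of $Gp$. If $p$ is real for a conjugation, then $N$ inherits a conjugation, and $\Psi$ can be chosen to commute with the conjugations.
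\end{Thm}

Fix a closed Weyl chamber in $\fg$, and let $\Delta(M)$ be its intersection with $\Phi(M)$.

\begin{Thm}[{\cite{Kir,LMTW,Sj}, \cite[Theorem 3.1]{OS}}]\label{Convex}
Let $M$ be connected and $\Phi$ proper.
\begin{itemize}
\item[{\rm(a)}] $\Delta(M)$ is closed, convex and locally polyhedral, and the fibers of $\Phi$ are connected.
\item[{\rm(b)}] The map $M\to\Delta(M)$ sending $z$ to the conjugate of $\Phi(z)$ in the chamber is open.
\item[{\rm(c)}] If $M$ has a conjugation with a real point, then every real element of $\Phi(M)$ is the image of a real point.
\end{itemize}
\end{Thm}

We also need one family of nonproper moment maps. Let $X$ be a $K$-module, $\varphi:K\to L$ a homomorphism, and $\pi:\fl\to\fk$ the adjoint of its differential. The group $K\times L$ acts on $X\times T^*L=X\times L\times\fl$, with action and moment map
\begin{equation}\label{model}
(a,u)(x,U,B)=(ax,\varphi(a)Uu^{-1},u\cdot B),\qquad
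\Phi(x,U,B)=\big(\mu_X(x)+\pi(U\cdot B),-B\big).
\end{equation}
Call $M$ \emph{admissible} if it is connected with proper moment map, or has the form (\ref{model}). In the second case we use only conjugations induced from $K$, $L$ and $X$.

The conclusions of Theorem \ref{Convex} hold for all admissible $M$. Indeed, in (\ref{model}) let an additional circle act on $X$ by scalars. The enlarged moment map $(\Phi,\|x\|^2)$ is proper, and its last coordinate is real if the circle is conjugated by inversion. This gives (c). The enlarged set $\Delta$ is a cone, hence a polyhedral cone, and $\Delta(M)$ is its projection. A linear map of a polyhedron onto its image is open, which gives (b). Finally, $\|x\|^2$ maps a fiber of $\Phi$ properly onto an interval, with connected fibers. This completes (a).

\begin{Def}
A point of type $(H,N)$ is \emph{generic} if $H$ fixes every zero of $N$. Equivalently, $0$ is the only zero in the orthogonal complement $N_1$ of the fixed subspace $N^H$.
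\end{Def}

Part (b) of the next lemma is a form of the principal stratum theorem \cite{SL}.

\begin{Lem}\label{Types}
Let $F=\Phi^{-1}(\alpha)$ be nonempty.
\begin{itemize}
\item[{\rm(a)}] If $p\in F$ has type $(H,N)$, then the points of $F$ near $p$ are $G_\alpha$-translates of the points $\Psi(0,v)$, where $v$ is a small zero of $N$. The point $\Psi(0,v)$ has type $(H_v,N_v)$.
\item[{\rm(b)}] Generic points are dense in $F$. If $F$ is connected, they all have the same type.
\item[{\rm(c)}] If $M$ is admissible and has a conjugation with a real point, and $\alpha$ is real, then $F$ contains a real generic point.
\end{itemize}
\end{Lem}

\begin{proof}
(a) The description of the points and of their stabilizers follows from Theorem \ref{MGS} and (\ref{cross}). For every $z\in F$, the Witt decomposition of the tangent space gives the identity of $H_z$-modules
$$T_zM=N_z+(\fg_\alpha)_\C-(\fh_z)_\C+T_\alpha(G\cdot\alpha).$$
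The $H_v$-module $T_zM$ is constant up to isomorphism along the path $z=\Psi(0,\delta v)$, $0\le\delta\le1$. Comparing the endpoints and using (\ref{linslice}), we obtain the slice $N_v$.

(b) By (a), a point which minimizes $\dim H_p$ in an open subset of $F$ is generic. For the second assertion, we use induction on $\max_{p\in F}\dim H_p$. It suffices to show that the generic points near any $p\in F$ have the same type. If $p$ is generic, this is immediate from (a). Otherwise, these points correspond to the vectors $v_0+v_1$, where $v_0\in N^H$ and $v_1$ is a generic point of the zero fiber $C$ of the $H$-manifold $N_1\setminus\{0\}$. The set $C$ is connected, being the product of a ray and a fiber of the proper moment map $(\mu_{N_1},\|\cdot\|^2)$. Its stabilizers have dimension less than $\dim H$. Hence the induction hypothesis applies to $C$.

(c) By Theorem \ref{Convex}(c), $F$ has real points. Choose one, $p$, with $\dim H$ minimal, and suppose that it is not generic. A nonzero zero of $N_1$ has a closed $H_\C$-orbit \cite{KN}, so there is a nonzero invariant homogeneous polynomial $f$ of positive degree on $N_1$. It does not vanish on all real vectors. Let $v$ be a real vector of least norm with $|f(v)|=1$. For real $\xi\in\fh$ and $\delta\in\R$, the operator $e^{\delta\xi}$ preserves $f$ and the real vectors. Therefore $\langle\xi v,v\rangle=0$. Since $\mu_N(v)$ is itself real, it is zero. As $0\ne v\in N_1$, the real point $\Psi(0,\delta v)\in F$ has a stabilizer of smaller dimension for small $\delta>0$, a contradiction.
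\end{proof}

\subsection{Quivers}\label{Quivers}

A quiver $\Gamma$ is a finite directed graph, with loops and multiple arrows allowed. A representation of dimension vector $d$ assigns a complex $d_j\times d_i$ matrix $x_a$ to each arrow $a:i\to j$. The representations form a module of $\prod_i{\rm U}(d_i)$, with moment map
\begin{equation}\label{qmoment}
\mu(x)_i=\sum_{a\ {\rm into}\ i}x_ax_a^*-\sum_{a\ {\rm out\ of}\ i}x_a^*x_a .
\end{equation}
The Euler form $\langle\rho,\rho'\rangle=\sum_i\rho_i\rho'_i-\sum_{a:i\to j}\rho_i\rho'_j$ equals $\dim\Hom(R,R')-\dim\Ext(R,R')$ for representations $R,R'$ of dimensions $\rho,\rho'$.

Write $\rho\hookrightarrow d$ if a general representation of dimension $d$ has a subrepresentation of dimension $\rho$. Schofield \cite[Theorems 3.3 and 5.4]{Sc} proved that, for $0\le\rho\le d$, this holds if and only if $\Ext(R,R')=0$ for some $R,R'$ of dimensions $\rho,d-\rho$, and that
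\begin{equation}\label{Schofield}
\rho\hookrightarrow d\quad\Longleftrightarrow\quad\langle\rho',d-\rho\rangle\ge0\ \text{ for all }\rho'\hookrightarrow\rho .
\end{equation}
Together with $d\hookrightarrow d$, this determines the relation recursively.

Given real weights $\theta_i$, put $\theta(\rho)=\sum_i\theta_i\rho_i$. A representation of dimension $d\neq0$ is \emph{semistable} if $\theta(d)=0$ and $\theta\le0$ on the dimensions of its proper nonzero subrepresentations. It is \emph{stable} if these inequalities are strict. Both conditions are Zariski open. Thus a semistable representation exists if and only if
\begin{equation}\label{semistable}
\theta(d)=0\qquad\text{and}\qquad\theta(\rho)\le0\ \text{ for all }\rho\hookrightarrow d .
\end{equation}
In that case a general representation has a filtration with stable factors, and their dimensions form the \emph{stable decomposition} of $d$ \cite{DW}. It is computed as follows: if $\rho\hookrightarrow d$, $\rho\ne0,d$ and $\theta(\rho)=0$, replace $d$ by $\rho$ and $d-\rho$, and repeat with each part. This is valid because a general representation is then an extension of general representations of those two dimensions.

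The following theorem is due to King \cite{Ki}. For weights that are not rational, see \cite{AG}, with a point as the base manifold.

\begin{Thm}\label{King}
Every solution of the equations $\mu(x)_i+\theta_iI=0$ is an orthogonal direct sum of stable representations. Every direct sum of stable representations is isomorphic to a solution, which is unique up to unitary isomorphism.
\end{Thm}

\section{Derivative of a spectral system}\label{Deriv}

We first enlarge Horn's problem to a class of equations that is preserved when one order of $t$ is removed.

\begin{Def}
A \emph{spectral system} $S=(K,X,Y,L,\Lambda)$ consists of a homomorphism $\varphi:K\to L$, a first $K$-module $X$, a second $K$-module $Y$, and a series $\Lambda\in\fl[[t]]$ with commuting coefficients. It is \emph{$k$-solvable} if there are curves $x$ in $X$, $y$ in $Y$ and $U$ in $L$ such that
\begin{equation}\label{system}
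\mu_X(x)+t\,\mu_Y(y)+\pi(U\cdot\Lambda)\equiv0\pmod{t^k}.
\end{equation}
An \emph{initial solution} is a pair $p=(x_0,U_0)$ with $\mu_X(x_0)+\pi(U_0\cdot\Lambda(0))=0$.
\end{Def}

Every system is $0$-solvable. We identify systems that differ by isomorphisms, or by conjugating $\varphi$ or $\Lambda$ by a fixed element of $L$. This does not affect solvability.

Write $\Lambda=\Lambda(0)+t\Lambda_1$, and let $L_0$ be the centralizer of $\Lambda(0)$. The initial solutions form the fiber of (\ref{model}) over $\alpha=(0,-\Lambda(0))$, and $G_\alpha=K\times L_0$. The group $H$ of an initial solution $p$ is the identity component of the stabilizer in $K$ of $(x_0,U_0\cdot\Lambda(0))$. It maps to $L_0$ by $h\mapsto U_0^{-1}\varphi(h)U_0$. Reducing first by the free action of $L$, we see that $N_p$ is also the symplectic slice of $K$ on $X\times L\cdot\Lambda(0)$, at a point where the moment map vanishes. Therefore
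\begin{equation}\label{slice}
N_p=X+T-\fk_\C+\fh_\C ,
\end{equation}
where the $L_0$-module $T$ is the tangent space of the orbit $L\cdot\Lambda(0)$ at $\Lambda(0)$.

\begin{Def}
The \emph{derivative} of $S$ at $p$ is the system
$$D_pS=(H,\,Y,\,N_p,\,L_0,\,\Lambda_1).$$
By Lemma \ref{Types}(b), all generic $p$ give the same system, which we denote by $DS$. We say that $DS$ \emph{exists} if $S$ has an initial solution.
\end{Def}

Notice that the second module becomes the first one. The reason is that a displacement $tw$ in the slice contributes $t^2\mu_N(w)$, and so it has no effect at the next order.

\begin{Lem}\label{Step}
Let $p$ be a point of type $(H,N)$ in a Hamiltonian $G$-manifold, let $\alpha=\Phi(p)$ and $\xi\in\fg_\alpha[[t]]$, and let $k\ge0$. If a curve $z$ with $z(0)=p$ satisfies
\begin{equation}\label{lift}
\Phi(z)\equiv\alpha+t\xi\pmod{t^{k+1}},
\end{equation}
then there are curves $g$ in $G_\alpha$ and $w$ in $N$ with
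\begin{equation}\label{reduced}
t\,\mu_N(w)\equiv(g\cdot\xi)|_\fh\pmod{t^k}.
\end{equation}
Conversely, {\rm(\ref{reduced})} yields a curve $z$ satisfying {\rm(\ref{lift})}, which is real if $p,\xi,g,w$ are real.
\end{Lem}

\begin{proof}
By Theorem \ref{MGS}, we can write $z=g^{-1}\Psi(t\eta,tw)$ with $g(0)=1$. Then (\ref{lift}) becomes
$$g^{-1}\cdot\big(\alpha+t\eta+t^2\mu_N(w)\big)\equiv\alpha+t\xi\pmod{t^{k+1}}.$$
Since (\ref{cross}) is a local diffeomorphism, $g$ is congruent modulo $t^{k+1}$ to a curve in $G_\alpha$. Replacing $g$ by that curve, we obtain $\eta+t\mu_N(w)\equiv g\cdot\xi$ modulo $t^k$, whose $\fh$-component is (\ref{reduced}). Conversely, let $\eta$ be the $\fm$-component of $g\cdot\xi$, truncated modulo $t^k$, and put $z=g^{-1}\Psi(t\eta,tw)$.
\end{proof}

For the manifold (\ref{model}), equation (\ref{system}) modulo $t^{k+1}$ is (\ref{lift}) with $\xi=-(\mu_Y(y),\Lambda_1)$. If $g=(a,u)$, then (\ref{reduced}) is the equation of $D_pS$ for the curves $ay$, $w$ and $u$. Consequently,
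\begin{equation}\label{some}
S\text{ is $(k+1)$-solvable}\quad\Longleftrightarrow\quad D_pS\text{ is $k$-solvable for some initial solution }p .
\end{equation}

Our aim is to show that $p$ may be taken generic. This is not automatic. A generic point has a smaller group $H$, and hence fewer equations, but it also has a smaller slice, and hence fewer unknowns. To compare the two effects, we define
$$S^v=(K_v,X_v,Y,L,\Lambda)\ \text{ for a zero $v$ of }X,\qquad
S_v=(K_v,X,Y_v,L,\Lambda)\ \text{ for a zero $v$ of }Y .$$

\begin{Lem}\label{Exchange}
Let $p=(x_0,U_0)$ be an initial solution of $S$.
\begin{itemize}
\item[{\rm(a)}] If $v$ is a zero of $N_p$, then $(D_pS)_v=D_qS$ for some initial solution $q$.
\item[{\rm(b)}] If $v$ is a zero of $X$, then $D(S^v)$ exists and equals $DS$.
\item[{\rm(c)}] If $v$ is a zero of $Y$, then $p$ can be replaced by a $K$-translate so that $D_p(S_v)$ and $(D_pS)^v$ differ only by trivial summands of their modules.
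\end{itemize}
\end{Lem}

\begin{proof}
(a) Apply Lemma \ref{Types}(a) to a small positive multiple of $v$.

(b) Since $\mu_X(v)=0$, the real subspaces $\fk v$ and $\mathrm i\fk v$ are orthogonal for ${\rm Re}\langle\cdot,\cdot\rangle$. Replace $p$ by a $K$-translate which maximizes ${\rm Re}\langle x_0,v\rangle$. Then $x_0$ is orthogonal to $\mathrm i\fk v$, so $x_0=x'+\xi v$ with $x'\in X_v$ and $\xi\in\fk$. For $\zeta\in\fk_v$, we have
$$\langle\zeta x_0,x_0\rangle-\langle\zeta x',x'\rangle=\langle\zeta\xi v,\xi v\rangle=\langle[\zeta,\xi]v,\xi v\rangle .$$
This number is real, and its real part vanishes because $[\zeta,\xi]\in\mathrm i\fk$. Hence $(x',U_0)$ is an initial solution of $S^v$.

Now let $q=(x_1,U_1)$ be a generic initial solution of $S^v$, and put $Z=U_1\cdot\Lambda(0)$. Let $\Psi$ be the normal form of the $K$-manifold $X$ at $v$, and let $\eta$ be the component of $-\pi(Z)$ orthogonal to $\fk_v$. For small $\delta>0$, put
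$$x=\delta^{-1}\Psi(\delta^2\eta,\delta x_1).$$
As $\mu_X$ is quadratic, $\mu_X(x)=\eta+\mu_{X_v}(x_1)=-\pi(Z)$. So $q'=(x,U_1)$ is an initial solution of $S$. By Theorem \ref{MGS}, an element of $K$ fixes $x$ if and only if it fixes $v$, $\eta$ and $x_1$. An element fixing $v$ and $Z$ also fixes $\eta$. Thus $q$ and $q'$ have the same group $H$, with the same map to $L_0$. Their slices agree by (\ref{slice}), since $X-\fk_\C=X_v-(\fk_v)_\C$. It follows that $q'$ is generic and $D_{q'}S=D_q(S^v)$.

(c) Every initial solution of $S$ is also one of $S_v$. Let $J$ be the identity component of $H\cap K_v$, and choose the translate of $p$ so that $\dim J$ is minimal. Then the base point of $K/K_v$ has a stabilizer of minimal dimension for the action of $H$. By the slice theorem, $J$ acts trivially on the normal space $E=\fk/(\fh+\fk_v)$ of its orbit. As $J$-modules, $E_\C=\fk_\C-\fh_\C-(\fk_v)_\C+\fj_\C$. Hence (\ref{linslice}) and (\ref{slice}) give
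$$(D_pS)^v=(J,\ Y_v+E_\C,\ N_p,\ L_0,\ \Lambda_1),\qquad
D_p(S_v)=(J,\ Y_v,\ N_p+E_\C,\ L_0,\ \Lambda_1),$$
where $Y_v$ and $N_p$ are formed with respect to $K$. This proves the assertion.
\end{proof}

We can now prove the central result of this section.

\begin{Thm}\label{Generic}
For every $k\ge0$, the following hold for all spectral systems $S$.
\begin{itemize}
\item[{\rm(A$_k$)}] $S$ is $(k+1)$-solvable if and only if $DS$ exists and is $k$-solvable.
\item[{\rm(B$_k$)}] If $S$ is $k$-solvable, then so are all the systems $S^v$ and $S_v$.
\end{itemize}
In particular, $S$ is $k$-solvable if and only if the iterated derivative $D^kS$ exists.
\end{Thm}

\begin{proof}
Statement (B$_0$) is trivial. Assume (B$_k$). We prove (A$_k$) and then (B$_{k+1}$).

The sufficiency in (A$_k$) is part of (\ref{some}). Let $S$ be $(k+1)$-solvable. Among the initial solutions $p$ for which $D_pS$ is $k$-solvable, choose one with $\dim H$ minimal. Let $v$ be a zero of $N_p$. The system $(D_pS)_v$ is $k$-solvable by (B$_k$), and it is a derivative of $S$ by Lemma \ref{Exchange}(a). Minimality gives $H_v=H$. Thus $p$ is generic, and (A$_k$) holds.

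Again let $S$ be $(k+1)$-solvable. If $v$ is a zero of $X$, then $D(S^v)=DS$ is $k$-solvable by Lemma \ref{Exchange}(b) and (A$_k$). So $S^v$ is $(k+1)$-solvable. If $v$ is a zero of $Y$, take $p$ with $D_pS$ $k$-solvable, and translate it as in Lemma \ref{Exchange}(c). By (B$_k$), the system $(D_pS)^v$ is $k$-solvable. Trivial summands do not contribute to moment maps, so $D_p(S_v)$ is $k$-solvable as well. By (\ref{some}), $S_v$ is $(k+1)$-solvable. This proves (B$_{k+1}$).
\end{proof}

A \emph{conjugation on $S$} consists of conjugations of $K$, $X$, $Y$ and $L$ which are compatible with $\varphi$ and fix $\Lambda$.

\begin{Prop}\label{Real}
If a system with a conjugation is $k$-solvable, then {\rm(\ref{system})} has a solution in real curves.
\end{Prop}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. The manifold (\ref{model}) has the real point $(0,1,0)$. By Lemma \ref{Types}(c), there is a real generic initial solution $p$. The system $D_pS$ inherits a conjugation, and it is $(k-1)$-solvable by Theorem \ref{Generic}. So it has a real solution, and Lemma \ref{Step} gives a real solution for $S$.
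\end{proof}

The same arguments apply outside matrix theory.

\begin{Cor}\label{General}
Let $M$ be admissible, and let $\Lambda=\alpha+t\Lambda_1\in\fg[[t]]$ have commuting coefficients, with $\alpha\in\Phi(M)$. Let $(H,N)$ be the generic type of $\Phi^{-1}(\alpha)$. There is a curve $z$ in $M$ with $\Phi(z)\equiv\Lambda$ modulo $t^{k+1}$ if and only if $D^k(H,0,N,G_\alpha,-\Lambda_1)$ exists. If $M$ has a conjugation with a real point and $\Lambda$ is real, then such a curve can be chosen real.
\end{Cor}

\begin{proof}
By Lemma \ref{Step}, the curve exists if and only if $(H_p,0,N_p,G_\alpha,-\Lambda_1)$ is $k$-solvable for some $p\in\Phi^{-1}(\alpha)$. By (B$_k$) and Lemma \ref{Types}(a), such a point with $\dim H_p$ minimal is generic. Now apply Theorem \ref{Generic}. The last assertion follows from Lemma \ref{Types}(c), Proposition \ref{Real} and Lemma \ref{Step}.
\end{proof}

\section{Horn type theorem}\label{HornSec}

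In this section, we compute all the derivatives of Horn's problem. They belong to the following class.

\begin{Def}
A \emph{quiver system} consists of
\begin{itemize}
\item a finite set $V$ of vertices, with positive integers $m_v$ for $v\in V$;
\item a first and a second quiver on $V$, having $q_X(u,v)$ and $q_Y(u,v)$ arrows from $u$ to $v$;
\item finitely many \emph{clusters} $c$, each with nonnegative integers $e(c,v)$ and a nonempty list $\Lambda_c$ of $\sum_ve(c,v)m_v$ members of $\R[[t]]$.
\end{itemize}
\end{Def}

We regard these data as a spectral system. The group is $K=\prod_v{\rm U}(m_v)$, and $X,Y$ are the representation spaces of the two quivers. Further, $L=\prod_c{\rm U}(E_c)$, where $E_c=\bigoplus_v(\C^{m_v})^{\oplus e(c,v)}$, and $\Lambda=(\diag\Lambda_c)_c$. Thus $U\cdot\Lambda$ is a family of Hermitian matrices $Z_c$ with eigenvalues $\Lambda_c$, and $\pi(U\cdot\Lambda)_v$ is the sum of all their diagonal blocks belonging to $v$.

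The \emph{Horn system} $S(\lambda)$ has one vertex, of dimension $n$, no arrows, and $s$ clusters with $e=1$ and lists $\lambda^{(1)},\ldots,\lambda^{(s)}$. It is $k$-solvable exactly when $\lambda$ is realizable over $\C_k$.

\medskip
\noindent\textbf{One step of the test.} The input is a quiver system.
\begin{itemize}
\item[1.] For each cluster $c$, let $a_{c,1}>\cdots>a_{c,b}$ be the distinct constant terms in $\Lambda_c$, where $b=b(c)$, and let $n_{c,1},\ldots,n_{c,b}$ be their multiplicities. If $b>1$, attach to the first quiver a path $c_1\to\cdots\to c_{b-1}$, and $e(c,v)$ arrows from $c_{b-1}$ to each $v$. On the resulting quiver $\Gamma$, put
$$d(v)=m_v,\quad \theta_v=\sum_ce(c,v)\,a_{c,b(c)},\qquad
d(c_l)=n_{c,1}+\cdots+n_{c,l},\quad\theta_{c_l}=a_{c,l}-a_{c,l+1}.$$
\item[2.] If (\ref{semistable}) is false, the step \emph{fails}. Otherwise, write the stable decomposition as $d=\sum_im^+_i\rho_i$. Here equal summands with $\langle\rho,\rho\rangle=1$ are collected under one index $i$, and $m_i^+$ is their number. Every other summand has an index of its own, with $m_i^+=1$.
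\item[3.] Put $\rho[c,l]=\rho(c_l)-\rho(c_{l-1})$ for $1\le l\le b$, where $\rho(c_0)=0$ and $\rho(c_b)=\sum_ve(c,v)\rho(v)$. The output has vertices $i$, dimensions $m_i^+$, clusters $(c,l)$, and
\begin{equation}\label{output}
\begin{gathered}
q_X^+(i,j)=\sum_{u,v}q_Y(u,v)\rho_i(u)\rho_j(v),\qquad
q_Y^+(i,j)=\delta_{ij}-\langle\rho_i,\rho_j\rangle,\\
e^+((c,l),i)=\rho_i[c,l].
\end{gathered}
\end{equation}
The list of $(c,l)$ consists of the series $(f-a_{c,l})/t$ with $f\in\Lambda_c$ and $f(0)=a_{c,l}$.
\end{itemize}
We say that $\lambda$ \emph{passes $k$ steps} if this can be done $k$ times, starting from $S(\lambda)$, without failure. By Section \ref{Quivers}, a step requires only the integer recursion (\ref{Schofield}) and the signs of finitely many integer linear forms in the Taylor coefficients of a single order. No matrices have to be found. The first step is the known quiver form of Horn's conditions \cite{CBG,DW}.

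\begin{Prop}\label{Compute}
The step succeeds on a quiver system $S$ if and only if $DS$ exists, and its output is then $DS$. The second quiver of $DS$ has no simple oriented cycles other than loops at vertices of dimension one.
\end{Prop}

\begin{proof}
Consider the equations of Theorem \ref{King} on $\Gamma$. Fix a cluster and omit its index. Let $P_l$ be the map leaving $c_l$, where the arrows leaving $c_{b-1}$ are assembled into one map to $E_c$, and put $P_0=0$. The equations along the path are
$$P_l^*P_l=P_{l-1}P_{l-1}^*+(a_l-a_{l+1})I .$$
By induction on $l$, the map $P_l$ is injective, and $P_l^*P_l$ has the eigenvalues $a_h-a_{l+1}$, $h\le l$, with multiplicities $n_h$. So $Z_c=a_bI+P_{b-1}P_{b-1}^*$ has eigenvalues $\Lambda_c(0)$. Conversely, every such $Z_c$ arises by taking for $P_l$ the positive square root of $Z_c-a_{l+1}I$ on the sum of the first $l$ eigenspaces. Moreover, $Z_c$ determines the $P_l$ up to unique unitary changes of basis at the vertices $c_l$. The equations at the vertices of $V$ are those of an initial solution. Therefore initial solutions of $S$ correspond to solutions on $\Gamma$, compatibly with stabilizers and orthogonal sums. By Theorem \ref{King}, they exist if and only if (\ref{semistable}) holds.

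Let $p$ be any initial solution. Write the corresponding representation as $R=\bigoplus_iR_i^{\oplus m_i^+}$, where the $R_i$ are stable and pairwise nonisomorphic, of dimensions $\rho_i$. Then $H=\prod_i{\rm U}(m_i^+)$. As $H$-modules, $\C^{m_v}$ contains $\rho_i(v)$ copies of $\C^{m_i^+}$, and the $l$th eigenspace $E_{c,l}$ of $Z_c$ contains $\rho_i[c,l]$ copies.

We have $T=\bigoplus_c\bigoplus_{l<l'}\Hom(E_{c,l},E_{c,l'})$. To check the direction of these maps, rotate $Z_c$ by a small $z:E_{c,l}\to E_{c,l'}$. To second order, the two diagonal blocks change by $(a_l-a_{l'})(-z^*z,zz^*)$, a positive multiple of (\ref{qmoment}). On the other hand, the Euler form of $\Gamma$ is
\begin{equation}\label{Euler}
\langle\rho,\rho'\rangle=\sum_v\rho(v)\rho'(v)-\sum_{u,v}q_X(u,v)\rho(u)\rho'(v)-\sum_c\sum_{l<l'}\rho[c,l]\,\rho'[c,l'] .
\end{equation}
Expanding $Y$ and the terms of (\ref{slice}) in the modules $\Hom(\C^{m_i^+},\C^{m_j^+})$, we conclude that $D_pS$ is given by (\ref{output}), for every $p$. Note that $q_Y^+(i,j)=\dim\Ext(R_i,R_j)$.

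Now let $p$ be generic. Placing the matrix unit $E_{11}$ on each arrow of a simple cycle gives a zero of $N_p$. It is fixed by $H$ only if the cycle is a loop at a vertex of dimension one. So these are the only simple cycles. Consequently, the summands of $R$, with repetitions, can be ordered as $R^{(1)},R^{(2)},\ldots$ with $\Ext(R^{(h)},R^{(h')})=0$ for $h<h'$. Consider the map $(g,R')\mapsto gR'$, where $g$ is a complex change of bases and $R'$ is block upper triangular in this order. Its differential at $(1,R)$ has cokernel $\bigoplus_{h<h'}\Ext(R^{(h)},R^{(h')})=0$. Since stability is open, every representation near $R$ has a filtration with stable factors of the same dimensions as the $R^{(h)}$. Hence these dimensions form the stable decomposition of $d$.

Finally, if $\langle\rho_i,\rho_i\rangle\ne1$, then there is a loop at $i$, so $m_i^+=1$. If $\langle\rho_i,\rho_i\rangle=1$, then $\rho_j\ne\rho_i$ for $j\ne i$, since otherwise $q_Y^+(i,j)=-1$. Thus the summands are collected as in item 2.
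\end{proof}

To treat quaternions, let $2S$ denote the quiver system obtained from $S$ by doubling each $m_v$ and listing each member of each $\Lambda_c$ twice.

\begin{Lem}\label{Double}
If $2S$ is $k$-solvable, then $S$ is $k$-solvable.
\end{Lem}

\begin{proof}
We use induction on $k$, for all quiver systems at once. Let $2S$ be $(k+1)$-solvable. It has the same $\Gamma$ and $\theta$ as $S$, with dimension vector $2d$. By Schofield's $\Ext$ criterion, $\rho\hookrightarrow d$ implies $2\rho\hookrightarrow2d$. So (\ref{semistable}) for $2d$ implies (\ref{semistable}) for $d$, and $S$ has a generic initial solution $p$. By (\ref{output}), $D_{p\oplus p}(2S)=2DS$.

Let $w$ be a generic zero of the second module of $2DS$. By Lemma \ref{Exchange}(a), $(2DS)_w$ is the derivative of $2S$ at some point, and this point is generic because $w$ is. By Theorem \ref{Generic}, $(2DS)_w$ is $k$-solvable.

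Let $\mathcal I$ be the set of vertices with a loop in the second quiver of $DS$. They have dimension one in $DS$. Choose real numbers $h_i$ which strictly increase along all the other arrows of that quiver. Pairing $\mu(w)=0$ with $(h_iI)_i$ gives $\sum_{a:i\to j}(h_j-h_i)\|w_a\|^2=0$. Hence $w$ is supported on the loops, and it is fixed by all group elements that are scalar at the vertices of $\mathcal I$. A solution for $(2DS)_w$ therefore satisfies the equations of $2DS$ modulo $t^k$, except for a traceless Hermitian $2\times2$ error at each vertex of $\mathcal I$.

Let $S^\circ$ be $DS$ with three loops added to the \emph{first} quiver at each vertex of $\mathcal I$. For a real polynomial $f$, we have
$$xx^*-x^*x=\begin{bmatrix}f&0\\0&-f\end{bmatrix}\qquad\text{for}\qquad
x=\frac12\begin{bmatrix}0&f+1\\f-1&0\end{bmatrix}.$$
The three Pauli matrices span the traceless Hermitian matrices, and each is unitarily similar to $\diag(1,-1)$. Thus the new loops can cancel the errors, and $2S^\circ$ is $k$-solvable. By induction, so is $S^\circ$. Loops at vertices of dimension one contribute nothing to (\ref{qmoment}). Hence $DS$ is $k$-solvable, and $S$ is $(k+1)$-solvable.
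\end{proof}

We are ready for the Horn type theorem.

\begin{Thm}\label{Main}
Let $n,s,k\ge1$ and $\lambda^{(1)},\ldots,\lambda^{(s)}\in\R[[t]]^n$. The following are equivalent.
\begin{itemize}
\item[{\rm(a)}] $\lambda$ is realizable over $\R_k$.
\item[{\rm(b)}] $\lambda$ is realizable over $\C_k$.
\item[{\rm(c)}] $\lambda$ is realizable over $\HH_k$.
\item[{\rm(d)}] $\lambda$ passes $k$ steps of the test.
\end{itemize}
\end{Thm}

\begin{proof}
Theorem \ref{Generic} and Proposition \ref{Compute} show that (b) and (d) are equivalent. Clearly, (a) implies (b), and (b) implies (c). Proposition \ref{Real}, applied to $S(\lambda)$ with entrywise complex conjugation, shows that (b) implies (a). Finally, assume (c). The representation of quaternions by complex $2\times2$ matrices respects sums, products and adjoints, and it doubles each eigenvalue. So $2S(\lambda)$ is $k$-solvable, and Lemma \ref{Double} gives (b).
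\end{proof}

Next we turn to analytic families. Consider the differences of two members of the same list $\lambda^{(r)}$, and the sums of all sublists of the concatenation of the $s$ lists. Let $\nu(\lambda)$ be the largest order of vanishing at $t=0$ among those of these series that are not identically zero, with $\nu(\lambda)=0$ if there are none.

\begin{Thm}\label{Analytic}
Let $\lambda$ be convergent, and let $\F$ be $\R$, $\C$ or $\HH$. Then $\lambda$ is realizable over $\F\{t\}$ if and only if it passes $\nu(\lambda)+1$ steps of the test.
\end{Thm}

\begin{proof}
Necessity follows from Theorem \ref{Main}. For sufficiency, put $S=S(\lambda)$. A cluster $c$ of $D^\kappa S$ consists of the series $(f-p_c)/t^\kappa$, where $f$ runs over the members of one list $\lambda^{(r)}$ having a given Taylor polynomial $p_c$ of degree less than $\kappa$. We claim that
\begin{equation}\label{balance}
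\sum_ce(c,v)\,p_c=0\qquad\text{for each vertex $v$ of }D^\kappa S .
\end{equation}
This is trivial for $\kappa=0$. Since $\theta(\rho)=\sum_{c,l}a_{c,l}\rho[c,l]$, the corresponding sum at a vertex $i$ of $D^{\kappa+1}S$ is
$$\sum_{c,l}\rho_i[c,l]\,(p_c+a_{c,l}t^\kappa)=\sum_v\rho_i(v)\sum_ce(c,v)\,p_c+\theta(\rho_i)\,t^\kappa=0 .$$
So (\ref{balance}) follows by induction.

Take $\kappa=\nu(\lambda)+1$. By the definition of $\nu$, all the series $f$ belonging to a cluster $c$ are equal, say to $f_c$. The sum $\sum_ce(c,v)f_c$ is the sum of a sublist, and it vanishes modulo $t^\kappa$ by (\ref{balance}). Hence it is zero. It follows that $x=0$, $y=0$, $U=1$ is an exact solution for $D^\kappa S$. By Theorems \ref{Generic} and \ref{Main}, the equations
$$U_r^\top U_r=I\quad(1\le r\le s),\qquad\sum_rU_r\diag(\lambda^{(r)})U_r^\top=0$$
are solvable over $\R_k$ for every $k$. By Greenberg's theorem \cite{Gr}, polynomial equations over the henselian discrete valuation ring $\R\{t\}$ that are solvable modulo every power of $t$ are solvable in $\R\{t\}$. The proof is complete.
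\end{proof}

We now give the version for singular values. Its case $k=2$, $s=3$, $\F=\HH$ describes exactly the triples constrained by the von Neumann and Hoffman-Wielandt type inequalities of \cite{LHQF}.

\begin{Thm}\label{Singular}
Let $\F$ be $\C$ or $\HH$, and let $\sigma^{(1)},\ldots,\sigma^{(s)}\in\R[[t]]^{\min\{m,n\}}$. Form the lists $\lambda^{(r)}=(\sigma^{(r)},-\sigma^{(r)},0,\ldots,0)$ of length $m+n$. There are matrices $A_r\in\F_k^{m\times n}$ with singular values $\sigma^{(r)}$ and zero sum if and only if $\lambda$ passes $k$ steps. For convergent data, such matrices exist over $\F\{t\}$ if and only if $\lambda$ passes $\nu(\lambda)+1$ steps.
\end{Thm}

\begin{proof}
Let $\Sigma_r$ be the $m\times n$ diagonal matrix of $\sigma^{(r)}$, and put
$$\Lambda^{(r)}=\begin{bmatrix}0&\Sigma_r\\\Sigma_r^\top&0\end{bmatrix},\qquad J=\diag(I_m,-I_n).$$
A constant orthogonal matrix conjugates $\Lambda^{(r)}$ to $\diag(\lambda^{(r)})$. If $A_r=U_r\Sigma_rV_r^*$, then conjugating $\Lambda^{(r)}$ by $\diag(U_r,V_r)$ gives the Hermitian matrix with off-diagonal blocks $A_r$ and $A_r^*$. Thus necessity follows from Theorem \ref{Main}.

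Conversely, suppose that $\lambda$ passes $k$ steps, and write $S(\lambda)$ with $\Lambda=(\Lambda^{(r)})_r$. The automorphism $u\mapsto JuJ$ of ${\rm U}(m+n)$ induces the conjugation $Z\mapsto-JZJ$ on Hermitian matrices, which fixes $\Lambda$. The real unitary matrices for this conjugation are the block diagonal ones. By Proposition \ref{Real}, there are unitary curves $U_r,V_r$ with $\sum_rU_r\Sigma_rV_r^*\equiv0$ modulo $t^k$. For convergent data passing $\nu(\lambda)+1$ steps, this holds for every $k$ by Theorem \ref{Analytic}, and Greenberg's theorem applies again.
\end{proof}

\begin{ReK}
Theorem \ref{Singular} is false for $\F=\R$, even when $m=n=k=1$. Three complex numbers of modulus one can have zero sum, while three real ones cannot.
\end{ReK}

\section{Horn inequalities and eigenvalue crossings}\label{CrossSec}

If $\lambda$ is realizable over $\F\{t\}$, then its value $\lambda(t)$ is realizable over $\C$ for every small real $t$. For $s=3$, this says that $\lambda(t)$ satisfies the trace identity and Horn's inequalities. In this section, we ask when the converse holds. We begin with a statement about moment maps.

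\begin{Prop}\label{Arc}
Let $M$ be admissible, and let $\Lambda$ be an analytic curve with $\Lambda(t)\in\Delta(M)$ for all small real $t$. For every $k$, there is a curve $z$ in $M$ with $\Phi(z)\equiv\Lambda$ modulo $t^k$.
\end{Prop}

\begin{proof}
The case $k=0$ is trivial. We assume the result for $k$ and all admissible manifolds, and prove it for $k+2$. Write $\Lambda=\alpha+t\beta+t^2\Lambda_2$. A positive root vanishing on $\alpha$ is nonnegative on $\Lambda(t)$ for both signs of $t$. So it vanishes on $\beta$ and is nonnegative on $\Lambda_2(t)$. In other words, $G_\alpha$ fixes $\beta$, and $\Lambda_2(t)$ stays in a closed Weyl chamber of $G_\alpha$.

Let $p\in\Phi^{-1}(\alpha)$ be generic, of type $(H,N)$. By Theorem \ref{Convex}(b), for small $t$ a conjugate of $\Lambda(t)$ is attained near $p$. By Theorem \ref{MGS} and (\ref{cross}), there are $n_t\in N$ and $g_t\in G_\alpha$ such that
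\begin{equation}\label{pointwise}
\mu_N(n_t)=t\,\beta|_\fh+t^2\,(g_t\cdot\Lambda_2(t))|_\fh .
\end{equation}
The set $\mu_N(N)=\mu_N(N_1)$ is a closed cone. Dividing by $|t|$ and letting $t\to0$ from both sides, we get $\pm\beta|_\fh=\mu_N(n_\pm)$ with $n_\pm\in N_1$. The elements $\pm\beta|_\fh$ are central in $\fh$. So convexity for $(\mu_{N_1},\|\cdot\|^2)$ gives a zero of $N_1$ with squared norm $(\|n_+\|^2+\|n_-\|^2)/2$. Since $p$ is generic, $n_\pm=0$, and hence $\beta|_\fh=0$.

Let $M'=N\times T^*G_\alpha$, with the action (\ref{model}) of $H\times G_\alpha$. Dividing (\ref{pointwise}) by $t^2$, we see that $(0,\Lambda_2(t))\in\Delta(M')$ for small $t\ne0$, and also for $t=0$ since $\Delta(M')$ is closed. By the induction hypothesis, there are curves $w$ and $g$ with $\mu_N(w)\equiv(g\cdot\Lambda_2)|_\fh$ modulo $t^k$. Then
$$t\,\mu_N(w)\equiv\big(g\cdot(\beta+t\Lambda_2)\big)\big|_\fh\pmod{t^{k+1}},$$
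and Lemma \ref{Step} gives the required curve modulo $t^{k+2}$.
\end{proof}

\begin{Thm}\label{NoCross}
Let $\lambda$ be convergent. Suppose that, for all small real $t$, each list $\lambda^{(r)}(t)$ is nonincreasing and $\lambda(t)$ is realizable over $\C$. Then $\lambda$ is realizable over $\R\{t\}$.
\end{Thm}

\begin{proof}
Apply Proposition \ref{Arc} to the manifold (\ref{model}) of $S(\lambda)$ and the curve $(0,-\Lambda)$, which stays in one closed Weyl chamber. It shows that $S(\lambda)$ is $k$-solvable for every $k$. Now use Theorems \ref{Main} and \ref{Analytic}.
\end{proof}

The following examples show what happens at crossings. In them we use (\ref{output}) at explicit initial solutions. If the resulting second quiver has no oriented cycles, then its only zero is $0$, as in the proof of Lemma \ref{Double}, and so the solution is generic.

\begin{Ex}\label{Ex1}
Let
$$\alpha=(2,\ t,\ -t),\qquad\beta=(2,\ 0,\ -1),\qquad\gamma=(2,\ 1+t,\ -t).$$
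For $n=3$ and sorted lists, Horn's inequalities are
$$\max_{i+j=l+3}(\alpha_i+\beta_j)\le\gamma_l\le\min_{i+j=l+1}(\alpha_i+\beta_j),\qquad l=1,2,3 .$$
Only two of them are equalities at $t=0$, and these read $2-|t|\le2$ and $-t\le|t|$. The trace identity also holds. So Horn's conditions are satisfied for all small real $t$.

The system $S=S(\alpha,\beta,-\gamma)$ has a diagonal initial solution, whose summands are the scalar triples
$$R_1=(0,0,0),\qquad R_2=(2,-1,-1),\qquad R_3=(0,2,-2).$$
By (\ref{Euler}), for $i\ne j$ the number $q_Y^+(i,j)+1$ counts the coordinates in which $R_i$ exceeds $R_j$. The second quiver is thus $1\to2\to3$, and the solution is generic. In $DS$, the first quiver has no arrows, and the vertex $2$ meets only three clusters of size one, with members $0$, $0$ and $-1$. Its initial equation is $-1=0$, so the second step fails. Hence no dual quaternion Hermitian matrices $A,B,A+B$ have the eigenvalues $\alpha,\beta,\gamma$ with $t=\epsilon$.
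\end{Ex}

\begin{Ex}\label{Ex2}
Let
$$\lambda^{(1)}=(2+t-t^2,\ 2+t^2,\ t,\ -t),\quad
\lambda^{(2)}=(2,\ 0,\ -t,\ -1),\quad
\lambda^{(3)}=(t,\ -1-t,\ -2,\ -2).$$
We show that $\lambda(t)$ is not realizable over $\HH_3$, whereas $\lambda(t^3)$ is realizable over $\R\{t\}$.

For $S=S(\lambda)$, take the summands $R_1,R_2,R_3$ of Example \ref{Ex1} and $R_4=(2,0,-2)$. The second quiver is again $1\to2\to3$, with the vertex $4$ isolated. So this solution is generic. The first quiver of $DS$ has no arrows, and its clusters with nonzero lists are as follows.
$$
\begin{array}{l|ccccc}
\text{vertices met}&2,4&1,3&1,4&1&2\\\hline
\text{list}&(1-t,\ t)&(1,-1)&(-1,0)&(1)&(-1)\\[2pt]
Z_c(0)&\diag(1,0)&\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]&\diag(-1,0)&1&-1
\end{array}
$$
The last row is an initial solution of $DS$. It has three stable summands, which we label $13$, $2$ and $4$ after the vertices supporting them. By (\ref{output}), the new first and second quivers are
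\begin{equation}\label{twoquivers}
13\rightleftarrows2\qquad\text{and}\qquad2\to4\to13 .
\end{equation}
So this solution is generic too. All clusters of $D^2S$ are scalar, and they contribute $0,-1,1$ at the vertices $13,2,4$. The vertex $4$ is isolated in the first quiver. Its initial equation is $1=0$, and the third step fails.

Now let $\widetilde S=S(\lambda(t^3))$. Its first step is the same as before. In its second and third steps all constant terms are zero, the zero solution is generic, and the two quivers are simply exchanged. Thus $D^3\widetilde S$ is $DS$ with $t$ replaced by $t^3$. It follows that $D^4\widetilde S$ has the quivers (\ref{twoquivers}), and its clusters contribute $0,-t^2,t^2$ at $13,2,4$. This system has the exact solution
$$x_{13\to2}=\sqrt{1+t+t^2},\qquad x_{2\to13}=1,\qquad y_{2\to4}=1,\qquad y_{4\to13}=\sqrt{1+t}.$$
Therefore $\lambda(t^3)$ passes all steps, and Theorem \ref{Analytic} applies.
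\end{Ex}

\begin{ReK}
The germs $\lambda(t)$ and $\lambda(t^3)$ run through the same points, for $t>0$ and for $t<0$ separately. Hence no system of conditions on these points, linear or not, can characterize analytic realizability. Example \ref{Ex2} also has $\nu(\lambda)=2$ and fails only at the third step. So $\nu(\lambda)+1$ cannot be replaced by $\nu(\lambda)$ in Theorem \ref{Analytic}.
\end{ReK}

\section{Conclusion}\label{Conclusion}

We have solved Horn's problem over the real, complex and quaternion multidual numbers of every order, and for germs of analytic Hermitian families. Over $\C$ and $\HH$, the same test solves the problem for singular values of sums. The test rests on two facts: the freedom left at one order is first felt two orders later, and a generic choice at each order loses nothing. Horn's conditions suffice for analytic curves without crossings, while at crossings the answer can depend on the parametrization. Our results on analytic families are local in $t$, and we have made no claim about the running time of the test. Realization on a whole interval, efficient algorithms, and the singular values of real rectangular matrices remain to be studied.

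\begin{thebibliography}{99}

\bibitem{AL} J.~Adriaenssens and L.~Le Bruyn. Local quivers and stable representations. {\em Communications in Algebra}, 31:1777--1797, 2003.

\bibitem{AKLM} D.~Alekseevsky, A.~Kriegl, M.~Losik, and P.~W. Michor. Lifting smooth curves over invariants for representations of compact Lie groups. {\em Transformation Groups}, 5:103--110, 2000.

\bibitem{AG} L.~\'Alvarez-C\'onsul and O.~Garc\'{\i}a-Prada. Hitchin-Kobayashi correspondence, quivers, and vortices. {\em Communications in Mathematical Physics}, 238:1--33, 2003.

\bibitem{CL} H.~Chen and Y.~Li. On the continuity of Schur-Horn mapping. arXiv:2407.00701, 2024.

\bibitem{CBG} W.~Crawley-Boevey and C.~Geiss. Horn's problem and semi-stability for quiver representations. In {\em Representations of Algebras}, Vol.~I, pages 40--48. Beijing Normal University Press, 2002.

\bibitem{DW} H.~Derksen and J.~Weyman. The combinatorics of quiver representations. {\em Annales de l'Institut Fourier}, 61:1061--1131, 2011.

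\bibitem{Fu} W.~Fulton. Eigenvalues, invariant factors, highest weights, and Schubert calculus. {\em Bulletin of the American Mathematical Society}, 37:209--249, 2000.

\bibitem{Gr} M.~J. Greenberg. Rational points in Henselian discrete valuation rings. {\em Publications Math\'ematiques de l'IH\'ES}, 31:59--64, 1966.

\bibitem{GS} V.~Guillemin and S.~Sternberg. A normal form for the moment map. In {\em Differential Geometric Methods in Mathematical Physics}, pages 161--175. Reidel, 1984.

\bibitem{Ho} A.~Horn. Eigenvalues of sums of Hermitian matrices. {\em Pacific Journal of Mathematics}, 12:225--241, 1962.

\bibitem{KN} G.~Kempf and L.~Ness. The length of vectors in representation spaces. In {\em Algebraic Geometry}, Lecture Notes in Mathematics 732, pages 233--243. Springer, 1979.

\bibitem{Ki} A.~D. King. Moduli of representations of finite-dimensional algebras. {\em Quarterly Journal of Mathematics}, 45:515--530, 1994.

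\bibitem{Kir} F.~Kirwan. Convexity properties of the moment mapping, III. {\em Inventiones Mathematicae}, 77:547--552, 1984.

\bibitem{Kl} A.~A. Klyachko. Stable bundles, representation theory and Hermitian operators. {\em Selecta Mathematica}, 4:419--445, 1998.

\bibitem{KT} A.~Knutson and T.~Tao. The honeycomb model of $GL_n(\C)$ tensor products I: Proof of the saturation conjecture. {\em Journal of the American Mathematical Society}, 12:1055--1090, 1999.

\bibitem{LMTW} E.~Lerman, E.~Meinrenken, S.~Tolman, and C.~Woodward. Non-abelian convexity by symplectic cuts. {\em Topology}, 37:245--259, 1998.

\bibitem{LHQ} C.~Ling, H.~He, and L.~Qi. Singular values of dual quaternion matrices and their low-rank approximations. {\em Numerical Functional Analysis and Optimization}, 43:1423--1458, 2022.

\bibitem{LHQF} C.~Ling, H.~He, L.~Qi, and T.~Feng. von Neumann type trace inequality for dual quaternion matrices. arXiv preprint, 2022.

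\bibitem{LQY} C.~Ling, L.~Qi, and H.~Yan. Minimax principle for right eigenvalues of dual quaternion matrices and their generalized inverses. arXiv:2203.03161, 2022.

\bibitem{Ma} C.-M. Marle. Mod\`ele d'action hamiltonienne d'un groupe de Lie sur une vari\'et\'e symplectique. {\em Rendiconti del Seminario Matematico, Universit\`a e Politecnico di Torino}, 43:227--251, 1985.

\bibitem{OS} L.~O'Shea and R.~Sjamaar. Moment maps and Riemannian symmetric pairs. {\em Mathematische Annalen}, 317:415--457, 2000.

\bibitem{QLY} L.~Qi, C.~Ling, and H.~Yan. Dual quaternions and dual quaternion vectors. {\em Communications on Applied Mathematics and Computation}, 4:1494--1508, 2022.

\bibitem{QL} L.~Qi and Z.~Luo. Eigenvalues and singular values of dual quaternion matrices. {\em Pacific Journal of Optimization}, 19:257--272, 2023.

\bibitem{QWL} L.~Qi, X.~Wang, and Z.~Luo. Dual quaternion matrices in multi-agent formation control. {\em Communications in Mathematical Sciences}, 21, 2023.

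\bibitem{Re} F.~Rellich. {\em Perturbation Theory of Eigenvalue Problems}. Gordon and Breach, New York, 1969.

\bibitem{Sc} A.~Schofield. General representations of quivers. {\em Proceedings of the London Mathematical Society}, 65:46--64, 1992.

\bibitem{Sj} R.~Sjamaar. Convexity properties of the moment mapping re-examined. {\em Advances in Mathematics}, 138:46--91, 1998.

\bibitem{SL} R.~Sjamaar and E.~Lerman. Stratified symplectic spaces and reduction. {\em Annals of Mathematics}, 134:375--422, 1991.

\bibitem{Tam} T.-Y. Tam. Path lifting for the Schur-Horn map. arXiv:2612.03004, 2026.

\end{thebibliography}

\end{document}
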